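# Maximal deviation of kernel regression estimators with fractional local to unity root errors

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies the Priestley–Chao estimator with bandwidth $h$ when the errors form a fractional local to unity root (FLUR) series with memory parameter $d$ and tempering parameter $\lambda_N\to0$. We first correct and extend the finite-dimensional limit theorem of De Brabanter and Sabzikar: the variance is governed by $Nh\lambda_N$, and the correlations by $N\lambda_N$. We then classify the limit laws of the maximal deviation, assuming $p>2$ moments, $N^{2/p}\log(1/h)=o(Nh)$ and a Fourier decay condition on the kernel. The one-sided maximum is asymptotically Gumbel if and only if $d<1/2$ or $N\lambda_N\to\infty$. Otherwise, when $N\lambda_N$ converges, the limit is the supremum of a Matérn process, a randomly shifted Gumbel law or a normal law. If $d<1/2$ or $Nh\lambda_N$ stays away from zero, then under undersmoothing and a slightly stronger bandwidth condition we obtain an asymptotically exact confidence band that uses no estimate of $d$ or $\lambda_N$.

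**Keywords:** tempered linear processes; nonparametric regression; confidence bands; Pickands constants; log-correlated fields.

## 1 Introduction

This paper determines the limit law of the largest error of a kernel regression estimator under FLUR noise. A FLUR series is the stationary solution of
$$(1-e^{-\lambda_N}\mathsf B)^dX(j)=\zeta(j),\tag{1.1}$$
where $\mathsf B$ is the backshift, $d\in\mathbb R\setminus\{-1,-2,\dots\}$, and the $\zeta(j)$ are i.i.d. with mean zero and variance one. For $d=1$ this is the stationary local to unity autoregression. The solution is
$$X(j)=\sum_{k\ge0}e^{-\lambda_Nk}b_d(k)\zeta(j-k)\tag{1.2}$$
with $b_d=b_d^0$, the Taylor coefficients of $(1-z)^{-d}$.

More generally, (1.2) is a tempered linear process in the sense of Sabzikar and Surgailis [18] if, for some $c_d\ne0$,
$$b_d(k)\sim\frac{c_d\,k^{d-1}}{\Gamma(d)}\ \ (d\ne0),\qquad \sum_kk^jb_d(k)=0\ \ (d<0,\ 0\le j\le\lfloor-d\rfloor).\tag{1.3}$$
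For $d=0$, condition (1.3) means $\sum|b_0(k)|<\infty$ and $\sum b_0(k)=c_0$. The FLUR coefficients have $c_d=1$.

We observe $Y(j)=m(j/N)+X(j)$, $1\le j\le N$, and use the Priestley–Chao estimator [16]
$$\hat m(x)=\frac1{Nh}\sum_{j=1}^NK\Big(\frac{Nx-j}{Nh}\Big)Y(j).$$

For untempered stationary errors, rates and pointwise limit theorems are due to Hall and Hart [10], Csörgő and Mielniczuk [4], Deo [7] and Robinson [17]. For Gaussian long-memory errors, [4] also gives a Gumbel limit for the maximum over an increasingly fine grid. Wu and Zhao [20] constructed simultaneous bands under short memory. For tempered processes, partial sums are treated in [18] and recently by Yu [21].

The closest work is that of De Brabanter and Sabzikar [5]. Their main nonparametric result, Theorem 3.3, asserts joint asymptotic normality of $\hat m$ at finitely many points, in three regimes of $N\lambda_N$. They leave the optimal bandwidth open.

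We improve that theorem in two ways. Theorem 3.1 gives the finite-dimensional law with no restriction on the rate of $\lambda_N$. It corrects two of the three cases in [5] and yields the order of the optimal bandwidth.

Our main result, Theorem 4.1, passes from finitely many points to the supremum over $[h,1-h]$. It applies to model (1.1) under the kernel, moment and bandwidth conditions of Assumptions 1–4. The limit laws of the one-sided maximum are as follows.

| | $N\lambda_N\to0$ | $N\lambda_N\to\lambda_*\in(0,\infty)$ | $N\lambda_N\to\infty$ |
|---|---|---|---|
| $d<1/2$ | Gumbel | Gumbel | Gumbel |
| $d=1/2$ | normal | randomly shifted Gumbel | Gumbel |
| $d>1/2$ | normal | supremum of a Matérn process | Gumbel |

To our knowledge this classification is new. Theorem 4.2 computes the Gumbel centring in all but one narrow range at $d=1/2$. There the centring is an exact Gaussian quantile, for which we obtain only a partial expansion.

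The reduction to a Gaussian process follows Bickel and Rosenblatt [3]. The local analysis adapts the methods of Pickands [14] and Albin [2] to triangular arrays. At $d=1/2$, when $Nh\lambda_N\to0$, the estimation error is a log-correlated field. There we use theorems of Acosta [1] and Ding, Roy and Zeitouni [8]; see also Madaule [13]. Kistler and Schmidt [11] found a related passage between pure and randomly shifted Gumbel laws in hierarchical models.

Section 2 introduces the approximating Gaussian family. Section 3 treats finite-dimensional distributions, and Section 4 treats maximal deviations and bands. Appendix A contains the proofs.

Throughout, $c$ and $C$ are positive constants that may change from line to line. They depend neither on $N$ nor on the parameter $\theta$ below. We write $\widehat f(\omega)=\int e^{-i\omega t}f(t)\,dt$, $\|\cdot\|$ for the $L^2$ norm, $d_-=\max(-d,0)$ and $\nu=d-\frac12$. The symbols $\mathcal G,\mathcal G'$ denote independent variables with distribution function $\exp(-e^{-x})$.

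## 2 Smoothed TFBMII: Definitions and main properties

We use two conditions on the kernel.

**(K1)** $K$ is a symmetric density that is Lipschitz on $\mathbb R$ and vanishes outside $[-1,1]$, and $\int(1+\omega^2)^{-d}|\widehat K(\omega)|^2d\omega<\infty$.

**(K2)** $|\widehat K(\omega)|+|\partial_\omega\widehat K(\omega)|\le C(1+|\omega|)^{-\beta}$ for some $\beta>\frac32+d_-$.

The integral condition in (K1) is automatic for $d\ge-1$. The Epanechnikov kernel satisfies both conditions for all $d>-1/2$.

For $\theta>0$ define $g_\theta$ by $\widehat g_\theta(\omega)=(\theta+i\omega)^{-d}\widehat K(\omega)$. With $W$ a Brownian motion, put
$$G_\theta(t)=\int g_\theta(t-y)\,dW(y).$$
For $d>-1/2$ this has the law of $\int K(t-y)\,dB^{I\!I}_{d,\theta}(y)$, where $B^{I\!I}_{d,\theta}$ is tempered fractional Brownian motion of the second kind (TFBMII) [19]. Its covariance and variogram are
$$C_\theta(t)=\frac1{2\pi}\int\frac{e^{i\omega t}|\widehat K(\omega)|^2}{(\theta^2+\omega^2)^d}\,d\omega,\qquad V_\theta(t)=\frac1\pi\int\frac{(1-\cos\omega t)|\widehat K(\omega)|^2}{(\theta^2+\omega^2)^d}\,d\omega.$$
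We allow $\theta=0$ when the integrals converge. Set
$$\sigma_\theta^2=C_\theta(0),\qquad Z_\theta=G_\theta/\sigma_\theta,\qquad r_\theta=C_\theta/\sigma_\theta^2,\qquad\Lambda_\theta=-r_\theta''(0).$$
The last quantity is finite under (K2). The correlation length is $\tau=1$ if $d<1/2$, and $\tau=\max(1,1/\theta)$ if $d\ge1/2$.

For $d>1/2$, let $U$ be the Matérn process, that is, the centred stationary Gaussian process with unit variance and spectral density proportional to $(1+\omega^2)^{-d}$. Denote its correlation function by $\rho_d$.

**Proposition 2.1.** *Assume (K1).*

*(i) We have $\sigma_\theta\ge c(1+\theta)^{-d}$, with a matching upper bound if $d<1/2$. As $\theta\to\infty$, $\sigma_\theta^2\sim\theta^{-2d}\|K\|^2$. As $\theta\to0$,*
$$\sigma_\theta^2\to\sigma_0^2\ \ (d<\tfrac12),\qquad\pi\sigma_\theta^2=\log\tfrac1\theta+O(1)\ \ (d=\tfrac12),\qquad\sigma_\theta^2\sim\frac{\Gamma(\nu)\,\theta^{-2\nu}}{2\sqrt\pi\,\Gamma(d)}\ \ (d>\tfrac12).$$

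*(ii) The function $g_\theta$ vanishes on $(-\infty,-1)$, and for $A\ge2$,*
$$\sigma_\theta^{-2}\int_{A\tau}^\infty\big(g_\theta^2+\tau^2g_\theta'^2\big)\le CA^{-c}.$$
*If $d=1/2$, the right side may be divided by $1+\log\tau$. In all cases $|r_\theta(t)|\le C|t/\tau|^{-c}$.*

*(iii) If $d=1/2$, then $\pi C_\theta(t)=\log_+\frac1{\theta(1\vee|t|)}+O(1)$, uniformly in $t$ and $\theta\le1$.*

*(iv) If $d>1/2$, $\theta\to0$ and $\theta t\to y\in\mathbb R$, then $r_\theta(t)\to\rho_d(y)$.*

*(v) Assume also (K2). Then $V_\theta(t)\asymp\sigma_\theta^2$ for $t\ge\tau$. If $d\ne1/2$, or if $\theta$ is bounded away from zero, there is $\kappa>0$ such that*
$$V_\theta(s)/s^\kappa\le CV_\theta(t)/t^\kappa\qquad(0<s\le t\le\tau).$$
*If $d=1/2$ and $\theta\le1$, then $V_\theta(t)\asymp t^2$ on $[0,1]$ and $V_\theta(t)\asymp1+\log t$ on $[1,\tau]$.*

Let $W_v$ be a centred continuous Gaussian process with stationary increments, $W_v(0)=0$ and variance function $v$. Its generalized Pickands constant [6] is
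$$\mathcal H(v)=\lim_{R\to\infty}\frac1R\,\mathbb E\sup_{0\le t\le R}e^{W_v(t)-v(t)/2}.$$
Direct integration gives $\mathcal H(t^2)=(2\pi)^{-1/2}$.

## 3 Finite-dimensional distributions in fixed equispaced design

**Assumption 1.** $0<\lambda_N\to0$, $h\to0$ and $Nh\to\infty$.

**Assumption 2.** The errors satisfy (1.2)–(1.3), and $K$ satisfies (K1).

From now on
$$n=Nh,\qquad\lambda=\lambda_N,\qquad\theta=2n\sinh(\lambda/2)\sim Nh\lambda_N,$$
$$s_N=|c_d|\,e^{d\lambda/2}n^{d-1/2}\sigma_\theta,\qquad\mathcal E_N(x)=\frac{\hat m(x)-\mathbb E\hat m(x)}{s_N}.$$

**Theorem 3.1.** *Under Assumptions 1–2, uniformly in $x,x'\in[h,1-h]$,*
$$\operatorname{Cov}\big(\mathcal E_N(x),\mathcal E_N(x')\big)=r_\theta\big((x-x')/h\big)+o(1).$$
*For fixed $0<x_1<\dots<x_k<1$, the vector $(\mathcal E_N(x_i))_{i\le k}$ converges in law to $N(0,\Sigma)$, with $\Sigma_{ii}=1$, in each of the following cases.*

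*(a) If $d<1/2$ or $N\lambda\to\infty$, then $\Sigma$ is the identity.*

*(b) If $d>1/2$ and $N\lambda\to\lambda_*\in[0,\infty)$, then $\Sigma_{ij}=\rho_d(\lambda_*(x_i-x_j))$.*

*(c) If $d=1/2$, $N\lambda$ is bounded and $\log(N\lambda)/\log(Nh\lambda)\to\varrho$, then $\Sigma_{ij}=\varrho$ for $i\ne j$.*

**Corollary 3.2.** *Assume in addition (K2), $m\in C^2[0,1]$, and $m''(x)\ne0$ at a fixed $x\in(0,1)$. Then*
$$\mathbb E(\hat m(x)-m(x))^2\sim\tfrac14h^4m''(x)^2\Big(\int t^2K(t)\,dt\Big)^2+s_N^2.$$

*(a) If $d<1/2$, the optimal order of $h$ is $N^{-(1-2d)/(5-2d)}$ when $\lambda\le N^{-4/(5-2d)}$, and $(N\lambda^{2d})^{-1/5}$ otherwise.*

*(b) If $d\ge1/2$, a mean-square consistent bandwidth satisfying Assumption 1 exists if and only if $N\lambda^{2d}\to\infty$. The optimal order is then $(N\lambda^{2d})^{-1/5}$.*

This answers the bandwidth question in [5, Remark 3.5].

**Remark 3.3.** Parts (a) and (c) of Theorem 3.3 in the arXiv version of [5] do not hold as printed.

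For part (a), take $0<d<1/2$, $N\lambda\to\infty$ and $Nh\lambda\to0$. The normalization used there gives a degenerate limit, because $\lambda^d\sqrt n\,s_N\asymp\theta^d\to0$.

For part (c), take (1.1) with $d=1$ and $\lambda=1/N$. Then $\operatorname{Var}\hat m(x)\sim N/2$, and the limiting correlation is $e^{-|x-x'|}$. Part (c) asserts fluctuations of order $\sqrt{Nh}$ and independence.

## 4 Maximal deviation and confidence bands with FLUR errors

**Assumption 3.** The errors follow (1.1), and $K$ satisfies (K2).

**Assumption 4.** For some $p>2$, $\mathbb E|\zeta(0)|^p<\infty$ and $N^{2/p}\log(1/h)=o(Nh)$.

Put
$$M_N^\pm=\sup_{h\le x\le1-h}\pm\mathcal E_N(x),\qquad L=\frac1h-2,\qquad\psi(R)=\sqrt2\log R-\frac3{2\sqrt2}\log\log R.$$
Let $u_N$ be the $e^{-1}$-quantile of $\sup_{[0,L]}Z_\theta$. It depends only on $d$, $K$, $\theta$ and $h$.

**Theorem 4.1.** *Let Assumptions 1–4 hold.*

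*(a) If $d<1/2$ or $N\lambda\to\infty$, then*
$$\big(u_N(M_N^+-u_N),\ u_N(M_N^--u_N)\big)\xrightarrow{d}(\mathcal G,\mathcal G').$$

*(b) If $d>1/2$ and $N\lambda\to\lambda_*\in[0,\infty)$, then*
$$(M_N^+,M_N^-)\xrightarrow{d}\Big(\sup_{[0,\lambda_*]}U,\ \sup_{[0,\lambda_*]}(-U)\Big).$$

*(c) If $d=1/2$ and $N\lambda\to\lambda_*\in(0,\infty)$, then*
$$\sqrt\pi\,\sigma_\theta M_N^+-\psi(1/h)\xrightarrow{d}\mathcal G/\sqrt2+\xi,$$
*where $\xi$ is a random variable independent of $\mathcal G$. The right tail of the limit is of exact order $ze^{-\sqrt2z}$.*

*(d) If $d=1/2$ and $N\lambda\to0$, then*
$$\frac{\sqrt\pi\,\sigma_\theta M_N^+-\psi(1/h)}{\sqrt{\log(1/(N\lambda))}}\xrightarrow{d}N(0,1).$$

*Consequently, some affine normalization of $M_N^+$ has a Gumbel limit if and only if $d<1/2$ or $N\lambda\to\infty$.*

To describe $u_N$, put
$$S=\log(L/\tau),\qquad a_N^2=\begin{cases}2\log L,&d\le1/2,\\2S,&d>1/2,\end{cases}\qquad\gamma_N=a_N/\sigma_\theta.$$
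The condition in part (a) is equivalent to $S\to\infty$. For $1/2<d<3/2$ let $V_*(t)=\pi^{-1}\int(1-\cos\omega t)|\omega|^{-2d}d\omega$, which is a multiple of $|t|^{2\nu}$.

**Theorem 4.2.** *In the setting of Theorem 4.1(a), $u_N\sim a_N$. In cases (a)–(d) below,*
$$u_N^2=2\log(\mu_N/h)+o(1),$$
*so that $\sqrt{2\log(\mu_N/h)}$ may replace $u_N$ in Theorem 4.1(a). In cases (b)–(e) it is assumed that $\theta\to0$.*

*(a) If $d\notin[\frac12,\frac32]$, or $\liminf\theta>0$, or $\frac12\le d<\frac32$ and $\gamma_N\to\infty$, then $\mu_N=\sqrt{\Lambda_\theta}/(2\pi)$.*

*(b) Let $\gamma_N\to\gamma<\infty$. If $\frac12<d<\frac32$ and $\gamma>0$, or if $d=\frac12$ and $\gamma^2>2\pi$, then $\mu_N=\mathcal H(\gamma^2V_0)/(\sqrt{2\pi}\,a_N)$.*

*(c) If $\frac12<d<\frac32$ and $\gamma_N\to0$, then $\mu_N=\gamma_N^{1/\nu}\mathcal H(V_*)/(\sqrt{2\pi}\,a_N)$.*

*(d) If $d=\frac32$, then $\mu_N=\theta\sqrt{\log\min(a_N,1/\theta)}/(2\pi)$.*

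*(e) If $d=\frac12$ and $\gamma_N^2\to2\pi$, that is, $\log(N\lambda)=o(\log(1/h))$, then*
$$u_N^2=2\log(1/h)-3\log\log(1/h)+o(\log(N\lambda)).$$

*The Pickands constants above are positive and finite. Every subsequence has a further subsequence that falls under one of (a)–(e).*

The expansion in (e) is too coarse to replace $u_N$ in Theorem 4.1(a). In that range the quantile itself must be used.

In case (a) the norming constants can be estimated when $\tau$ is bounded. Put $H=he^{\sqrt{\log(1/h)}}$, $\delta=1/\log(1/h)$, and
$$Q(x)=\hat m(x+H)-2\hat m(x)+\hat m(x-H),$$
$$\hat s^2=\frac13\int_{1/4}^{3/4}Q(x)^2dx,\qquad\hat\Lambda=\frac1{3\hat s^2\delta^2}\int_{1/4}^{3/4}\big(Q(x+\delta h)-Q(x)\big)^2dx.$$

**Theorem 4.3.** *Let Assumptions 1–4 hold, with $N^{2/p}\log^2(1/h)=o(Nh)$. Suppose that $d<1/2$ or $\liminf Nh\lambda>0$. Suppose also that $m\in C^2[0,1]$ and $h^{2-\varepsilon}=O(s_N)$ for some $\varepsilon>0$. Then, for $0<\alpha<1$,*
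$$\mathbb P\Bigg(\sup_{h\le x\le1-h}|\hat m(x)-m(x)|\le\hat s\,\sqrt{2\log_+\frac{\hat\Lambda^{1/2}}{\pi h\,|\log(1-\alpha)|}}\Bigg)\to1-\alpha.$$

**Remark 4.4.** The condition on $(d,\lambda)$ holds whenever $\operatorname{Var}\hat m(x)\to0$. Indeed, for $d\ge1/2$, Proposition 2.1(i) shows that $s_N\to0$ forces $\theta\to\infty$. For $d\ge0$ we have $s_N\ge cn^{-1/2}$. Hence, with four moments, $h=N^{-1/4}$ meets both the moment–bandwidth condition and the undersmoothing condition for every $d\ge0$.

## A Proofs

We use the inequalities of Slepian, Sudakov–Fernique, Borell and Dudley freely. We also need the following results.

**(R1)** [12] If $\mathbb E|\zeta(0)|^p<\infty$ with $p>2$, the innovations can be coupled with i.i.d. standard normal $\zeta^*(j)$ so that $\sum_{j=1}^k(\zeta(j)-\zeta^*(j))=o(k^{1/p})$ almost surely.

**(R2)** Let $Z$ be a continuous centred Gaussian process on a compact interval, and let $\Phi$ be the standard normal distribution function. Then $y\mapsto\Phi^{-1}(\mathbb P(\sup Z\le y))$ is concave [9]. If all covariances of $Z$ are nonnegative, increasing events are nonnegatively correlated [15].

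**(R3)** [8, Proposition 1.1, Lemma 2.2, Theorems 1.3–1.4] Let $(\phi_M(i))_{0\le i<M}$ be centred, stationary and Gaussian. Suppose its covariance satisfies $|c_M(i)-\log M+\log_+i|\le C_0$ for $0\le i<M$. With constants depending only on $C_0$, the probability $\mathbb P(\max\phi_M>\psi(M)+z)$ is

- at most $Cze^{-\sqrt2z}$ for $z\ge1$;
- at least $cze^{-\sqrt2z}$ for $1\le z\le\sqrt{\log M}$.

Suppose further that $c_M(i)-\log M$ converges for each $i$, and that $c_M(\lfloor xM\rfloor)$ converges locally uniformly on $(0,1)$ to a continuous function. Then $\max\phi_M-\psi(M)$ converges in law to $\mathcal G/\sqrt2+\xi$, with $\xi$ independent of $\mathcal G$.

**(R4)** [1, Theorem 1.1] Let $\phi$ be a centred Gaussian process on $[0,R]$. Suppose that $|\operatorname{Cov}(\phi(s),\phi(t))-\log R+\log_+|t-s||\le C_0$, and that $\mathbb E(\phi(t)-\phi(s))^2\le C_0|t-s|$ for $|t-s|\le1$. Then $\mathbb E|\sup\phi-\psi(R)|\le C$ for large $R$, where $C$ depends only on $C_0$.

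We first prove Proposition 2.1 and five lemmas, and then the theorems. The subscript $\theta$ is often omitted.

**Proof of Proposition 2.1.** On $[-1,1]$ we have $1/2\le\widehat K\le1$. Integrating over $[1/2,1]$ gives the lower bound in (i). Dominated convergence gives the limit as $\theta\to\infty$ and, for $d<1/2$, the limit as $\theta\to0$. For $d>1/2$, the substitution $\omega\mapsto\theta\omega$ gives the last limit in (i), and also (iv).

For $d=1/2$,
$$\pi C_\theta=K*K*\mathcal K_0(\theta|\cdot|),\tag{A.1}$$
where the modified Bessel function satisfies $\mathcal K_0(y)=\log_+(1/y)+O(1)$. Since $K*K$ is a bounded density on $[-2,2]$, this proves (iii) and the rest of (i).

For $d>0$, $g_\theta$ is the convolution of $K$ with $y_+^{d-1}e^{-\theta y}/\Gamma(d)$. Applying $\theta+\partial_t$ lowers $d$ by one. Hence, for every $d$, $g_\theta$ vanishes for $t<-1$ and the convolution formula holds for $t>1$, with $1/\Gamma(0)=0$. It follows that
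$$|g_\theta(t)|+t|g_\theta'(t)|\le Ct^{d-1}e^{-\theta t/4}\qquad(t\ge2).$$
The integral in (ii) is therefore at most $CA^{2d-1}e^{-\theta}$ if $d<1/2$, and at most $C\theta^{1-2d}e^{-A(1\vee\theta)/4}$ if $d\ge1/2$. Dividing by $\sigma^2$ and using (i) gives the stated bounds. For $t>0$ we have $|r(t)|\le\sigma^{-1}\|g_\theta\mathbf 1_{[t-1,\infty)}\|$, which completes (ii).

Under (K2) there is $\eta>0$ such that
$$\int_{|\omega|>1}\frac{|\omega|^{2+\eta-2\beta}}{(\theta^2+\omega^2)^d}\,d\omega\le C(1+\theta)^{-2d},\quad\text{and so}\quad\int\frac{(1+|\omega|)^{2-2\beta}}{(\theta^2+\omega^2)^d}\,d\omega\le C\sigma^2.\tag{A.2}$$
The weight $(\theta^2+\omega^2)^{-d}$ varies by a bounded factor on each interval $[x,2x]$, and $\int_x^{2x}(1-\cos\omega t)\,d\omega\asymp x\min(1,x^2t^2)$. Together with (A.2), this gives
$$V_\theta(t)\asymp\int_0^1\frac{\min(1,\omega^2t^2)}{(\theta^2+\omega^2)^d}\,d\omega.$$
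If $\tau$ is bounded, the right side is of order $\sigma^2\min(1,t^2)$. If $d\ge1/2$ and $\theta\le1$, it is increasing in $t$ and proportional to $t^2$ on $[0,1]$. On $[1,\tau]$ it is of order
$$1+\log t,\qquad t^{2\nu},\qquad t^2\big(1+\log(\tau/t)\big),\qquad t^2\theta^{3-2d}$$
for $d=\frac12$, $\frac12<d<\frac32$, $d=\frac32$ and $d>\frac32$ respectively. Each is of order $\sigma^2$ at $t=\tau$. Since $V_\theta\le4\sigma^2$, (v) follows. $\square$

After rescaling the errors and, if necessary, changing the sign of $\zeta$, we may take $c_d=1$. Define
$$g_N(t)=n^{-d}\sum_{k\ge0}b_d(k)e^{-\lambda k}K(t-k/n).$$
For $x\in[h,1-h]$ and $t=x/h$,
$$\mathcal E_N(x)=e^{-d\lambda/2}\sigma^{-1}n^{-1/2}\sum_{j\in\mathbb Z}g_N(t-j/n)\zeta(j).\tag{A.3}$$

**Lemma A.1.** *Under Assumptions 1–2, $\|g_N-g_\theta\|+n^{-1}\|g_N'\|=o(\sigma_\theta)$.*

**Proof.** *Case $d\le0$.* Put $\mathcal B(s)=\sum b_d(k)e^{-sk}$ for $\Re s>0$. We claim that
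$$|\mathcal B(s)|\le C\min(1,|s|^{|d|}),\qquad s^d\mathcal B(s)\to1\quad(s\to0).$$
This is clear for $d=0$. For $d<0$ let $l=\lfloor-d\rfloor$. By (1.3) we may subtract from $e^{-sk}$ its Taylor polynomial of degree $l$. The remainder is $O(\min(|sk|^l,|sk|^{l+1}))$, and $l<|d|<l+1$, so summation gives the bound. The same argument applied to $b_d(k)-b_d^0(k)=o(k^{d-1})$ gives $\mathcal B(s)=(1-e^{-s})^{-d}+o(|s|^{|d|})$. This proves the claim.

Now $\widehat g_N=n^{-d}\mathcal B(\lambda+i\omega/n)\widehat K$, so
$$|\widehat g_N|\le C\min(n,\theta+|\omega|)^{|d|}|\widehat K|.$$
Both $(\widehat g_N-\widehat g_\theta)/\sigma$ and $\omega\widehat g_N/(n\sigma)$ tend to zero pointwise. Both are dominated by $C(1+|\omega|)^{\max(1,|d|)}|\widehat K|$, which is in $L^2$ by (K1). Dominated convergence finishes this case.

*Case $d>0$.* Let $\phi(y)=y_+^{d-1}e^{-n\lambda y}/\Gamma(d)$ and $I=\mathbf 1_{[-2,2]}$. By (1.3),
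$$n^{-d}b_d(k)e^{-\lambda k}=\big(1+O(\lambda+\epsilon_k)\big)\int_{k/n}^{(k+1)/n}\phi,\qquad\text{where }\epsilon_k\to0.$$
Since $K$ is Lipschitz,
$$|g_N-g_{n\lambda}|\le C\,I*\big((n^{-1}+\lambda+\epsilon_{\lfloor n\cdot\rfloor})\phi\big),\qquad|g_N'|\le C\,I*\phi.$$
The function $I$ is bounded by a multiple of a finite sum of translates of $K$. Hence $\|I*\phi\|\le C\sigma_{n\lambda}$.

For fixed $k_0$, the range $y<k_0/n$ contributes $O(n^{-d})$ in $L^2$. This is $o(\sigma_{n\lambda})$, because $n^{-d}(1+n\lambda)^d\to0$. Letting $k_0\to\infty$ proves the lemma with $n\lambda$ in place of $\theta$. Finally, $(n\lambda+i\omega)/(\theta+i\omega)\to1$ uniformly in $\omega$. $\square$

**Lemma A.2.** *Under Assumptions 1–4 there is a coupling for which*
$$\sup_{h\le x\le1-h}|\mathcal E_N(x)-Z_\theta(x/h)|=O_P(N^{1/p}n^{-1/2}).$$

**Proof.** Fix $t\in[0,1/h]$, and put $y_j=t-j/n$ and $w_j=g_N(y_j)$. Poisson summation gives $n^{-1}\sum_jw_je^{-i\omega y_j}=\mathcal B_N(\omega)K_t(\omega)$, where
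$$\mathcal B_N(\omega)=\{n(1-e^{-\lambda-i\omega/n})\}^{-d},$$
$$K_t(\omega)=\frac1n\sum_jK(y_j)e^{-i\omega y_j}=\sum_{l\in\mathbb Z}\widehat K(\omega+2\pi nl)e^{2\pi inlt}.$$
For $|\omega|\le\pi n$, condition (K2) yields
$$|K_t-\widehat K|+|\partial_\omega(K_t-\widehat K)|\le Cn^{-\beta}.\tag{A.4}$$
On the same range $|\omega\mathcal B_N'|\le C|\mathcal B_N|$, and
$$|\mathcal B_N|^2=e^{d\lambda}\big(\theta^2+4n^2\sin^2(\omega/2n)\big)^{-d}\asymp(\theta^2+\omega^2)^{-d}.\tag{A.5}$$

*Step 1: passing to Gaussian innovations.* The sequence $w_j'=n(w_j-w_{j+1})$ has transform $n(1-e^{-i\omega/n})\mathcal B_NK_t$. Apply Parseval's identity to this function and to its $\omega$-derivative. By (A.2),
$$n^{-1}\sum_j(1+y_j^2)w_j'^2\le C\sigma^2.$$
Apply (R1) in both time directions. The two-sided partial sums $R_j$ of $\zeta-\zeta^*$ then satisfy $|R_j|\le\Xi(1+|j|)^{1/p}$, with $\Xi$ finite almost surely. Also $|j|\le N(1+|y_j|)$ and $2/p<1$. Summation by parts and the Cauchy–Schwarz inequality give
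$$\Big|\sum_jw_j(\zeta(j)-\zeta^*(j))\Big|=\Big|\frac1n\sum_jw_j'R_j\Big|\le C\Xi\sigma\Big(\frac1n\sum_j\frac{(1+|j|)^{2/p}}{1+y_j^2}\Big)^{1/2}\le C\Xi\sigma N^{1/p},$$
uniformly in $t$.

*Step 2: passing to continuous time.* Let $\widehat W$ be Hermitian Gaussian white noise. With $\zeta^*$ in place of $\zeta$, the process (A.3) has the same covariance as
$$Z^*(t)=\frac{e^{-d\lambda/2}}{\sigma\sqrt{2\pi}}\int_{|\omega|\le\pi n}e^{i\omega t}K_t\,|\mathcal B_N|\,d\widehat W.$$
Realize $Z_\theta$ with the same noise:
$$Z_\theta(t)=\frac1{\sigma\sqrt{2\pi}}\int e^{i\omega t}\widehat K\,(\theta^2+\omega^2)^{-d/2}d\widehat W.$$
By (A.5), $e^{-d\lambda/2}|\mathcal B_N|(\theta^2+\omega^2)^{d/2}=1+O(\omega^2/n^2)$ for $|\omega|\le\pi n$. With (A.4) and (K2), this shows that for all $\omega\in\mathbb R$ the two integrands differ by at most
$$C(n\sigma)^{-1}(1+|\omega|)^{1-\beta}(\theta^2+\omega^2)^{-d/2}.$$
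Thus $\operatorname{Var}(Z^*(t)-Z_\theta(t))\le Cn^{-2}$ by (A.2).

Since $\beta>3/2$, the series for $K_t$ gives, for $|\omega|\le\pi n$,
$$|e^{i\omega t}K_t-e^{i\omega s}K_s|\le C|t-s|^{1/2}(1+|\omega|)^{1/2-\beta}.$$
So the increments of $Z^*-Z_\theta$ have variance at most $C|t-s|$. Dudley's bound gives $\mathbb E\sup_{[0,1/h]}|Z^*-Z_\theta|\le Cn^{-1}\sqrt{\log N}$. Gluing the two couplings finishes the proof. $\square$

When $S\to\infty$, put
$$A=\lceil e^{\sqrt S}\rceil,\qquad b=A^2\tau,\qquad\bar F(y)=\mathbb P\Big(\sup_{[0,b]}Z>y\Big).$$
Then $L/b\to\infty$. The next three lemmas assume (K1) and (K2).

**Lemma A.3.** *Suppose that $S\to\infty$, $u\sim a_N$, and*
$$(L/b)\,\bar F(u+x/u)\to e^{-x}\quad\text{for all }x.\tag{A.6}$$
*Then $\big(u(\sup_{[0,L]}Z-u),\,u(\sup_{[0,L]}(-Z)-u)\big)\xrightarrow{d}(\mathcal G,\mathcal G')$.*

**Proof.** Divide the line periodically into blocks of length $b$ and gaps of length $3A\tau$. The set of gaps has $\lfloor A/3\rfloor$ disjoint translates. For one of them, the probability that it contains the first maximizer or the first minimizer of $Z$ on $[0,L]$ is $O(1/A)$. We use that translate. By (A.6), the incomplete blocks at the two ends are negligible. There remain $k\sim L/b$ complete blocks.

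Multiply $g_\theta$ by a cutoff that equals one below $A\tau$, vanishes above $2A\tau$, and is linear in between. This writes $Z=Z^0+Z^1$, where the restrictions of $Z^0$ to different blocks are independent. By Proposition 2.1(ii),
$$\operatorname{Var}Z^1(t)+\tau^2\operatorname{Var}(Z^1)'(t)\le CSA^{-c}/u^2.$$
For $d=1/2$ we have used $u^2\le CS(1+\log\tau)$ here.

Borell's inequality on $O(e^S)$ intervals of length $\tau$ gives
$$u\sup_{[0,L]}|Z^1|=O_P(SA^{-c})=o_P(1).$$
The same bound holds for the maximum over $k$ independent copies of $Z^1$ on $[0,b]$. We may therefore replace the blocks by $k$ independent copies of $Z|_{[0,b]}$.

By (A.6) and symmetry, it remains to show that
$$\mathbb P\Big(\sup_{[0,b]}Z>u+x/u,\ \inf_{[0,b]}Z<-u-x'/u\Big)=o(1/k).$$
If $d\ge0$, then $g_\theta\ge0$ and so $r\ge0$. By (R2) the probability is $O(k^{-2})$.

If $d<0$, the spectral density of $Z$ is bounded below on $[1/2,1]$, uniformly in $\theta$. Hence $1+r(t)\ge c\int_{1/2}^1(1+\cos\omega t)\,d\omega\ge c$. The field $Z(s)-Z(t)$ on $[0,b]^2$ thus has variance at most $4-c$. Its expected supremum is $O(\sqrt{\log b})=o(u)$. Borell's inequality bounds the probability by $e^{-(1+c)u^2/2}=o(1/L)$. $\square$

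**Lemma A.4.** *Let $S\to\infty$, $u\to\infty$ and $0<q\le\tau$. Put*
$$v_N(t)=2u^2(1-r(qt)),\qquad W_N(t)=u\big(Z(qt)-r(qt)Z(0)\big).$$
*Assume the following.*

*(L1) $v_N\to v$ pointwise, and $v_N(t)\le Ct^\kappa$ on $[0,1]$ for some $\kappa>0$.*

*(L2) For every $y$, $\displaystyle\lim_{R\to\infty}\limsup_N\mathbb P\Big(\sup_{R\le t\le b/q}\big(W_N(t)-\tfrac12v_N(t)\big)>-y\Big)=0$.*

*Then $0<\mathcal H(v)<\infty$. With $\Psi=e^{-u^2/2}/(u\sqrt{2\pi})$, we have, for every $x$,*
$$\bar F(u+x/u)\sim e^{-x}\,\mathcal H(v)\,(b/q)\,\Psi.$$
*Moreover, under (L1), condition (L2) follows from*
$$\lim_{R\to\infty}\limsup_N\sum_{R\le j\le b/q}e^{-cv_N(j)}=0\quad\text{for every }c>0.\tag{A.7}$$

**Proof.** Since $v_N\le4u^2$, the hypotheses persist when $u$ is replaced by $u+x/u$. So we take $x=0$.

The process $W_N$ is independent of $Z(0)$. Its increments have variance at most $v_N(t-s)$, and its covariance converges to that of $W_v$. Hence $W_N\to W_v$ in law, locally uniformly.

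The variable $y=u(u-Z(0))$ has density $\Psi e^{y-y^2/(2u^2)}$, and
$$u(Z(qt)-u)=W_N(t)-\tfrac12v_N(t)-y\,r(qt).\tag{A.8}$$
Let $P_j=\mathbb P(\sup_{[0,jq]}Z>u)$. For fixed $j$ and large $N$ we have $r(qt)\ge1/2$ on $[0,j]$. Given $y>0$, the event defining $P_j$ therefore has probability at most $C_je^{-c_jy^2}$. By dominated convergence,
$$P_j/\Psi\to H_j:=\mathbb E\sup_{[0,j]}e^{W_v-v/2}<\infty.$$
By stationarity,
$$\Delta_j:=P_j-P_{j-1}=\mathbb P\Big(\sup_{[0,q]}Z>u\ge\sup_{[q,jq]}Z\Big),$$
which is nonincreasing in $j$. Thus $H_j-H_{j-1}$ decreases to $\mathcal H(v)$.

Let $J=\lfloor b/q\rfloor$. For integers $R\le j\le J$,
$$0\le\Delta_R-\Delta_j\le e_R:=\mathbb P\Big(\sup_{[0,q]}Z>u,\ \sup_{[Rq,b]}Z>u\Big).$$
By (A.8), (L2) and the same domination, $\lim_R\limsup_Ne_R/\Psi=0$. It follows that $P_J/(J\Psi)\to\mathcal H(v)$. Also $P_J\le\bar F(u)\le P_J+P_1$.

It remains to check that $\mathcal H(v)>0$. For a large fixed $R$,
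$$(R\mathcal H(v)+o(1))\Psi=P_J-P_{J-R}\ge P_0-e_R\ge\Psi/2.$$

For the last assertion, note that $\sqrt{v_N}$ is subadditive, so it varies by $O(1)$ on $[j,j+1]$. On that interval $\operatorname{Var}W_N\le v_N$ and $\mathbb E\sup W_N\le C$. Borell's inequality bounds the probability that $W_N-v_N/2$ exceeds $-y$ there by $C_ye^{-cv_N(j)}$. Summing over $j$ gives (L2). $\square$

For $d=1/2$ write $\widetilde G_\theta=\sqrt\pi\,G_\theta$, $\widetilde C_\theta=\pi C_\theta$ and $T=\log(1/\theta)$.

**Lemma A.5.** *Let $d=1/2$.*

*(i) If $\theta\le1/R\le1$, then $\widetilde G_\theta$ has the law of $\widetilde G_{1/R}+G^*$, where $G^*$ is an independent centred Gaussian process with*
$$\operatorname{Var}G^*(0)=\log\frac1{\theta R}+O(1),\qquad\mathbb E\sup_{[0,R]}|G^*-G^*(0)|\le C.$$
*For all $\theta>0$ and large $R$, $\mathbb E\sup_{[0,R]}\widetilde G_\theta\le\sqrt2\log R+C$.*

*(ii) Let $\theta\to0$ and $R\asymp1/\theta$. Then $\mathbb P(\sup_{[0,R]}\widetilde G_\theta>\psi(R)+z)$ is at most $Cze^{-\sqrt2z}$ for $z\ge2$, and at least $cze^{-\sqrt2z}$ for $2\le z\le\sqrt T/2$.*

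*(iii) If $\theta\to0$, $z\to\infty$ and $z=o(T)$, then*
$$\log\mathbb P\Big(\sup_{[0,\tau]}\widetilde G_\theta>\psi(\tau)+z\Big)\sim-\sqrt2z.$$

**Proof.** (i) The spectral density decreases in $\theta$, which gives the decomposition. The variance of $G^*(0)$ follows from Proposition 2.1(iii). The variogram of $G^*$ is at most
$$|t|\int\Big(1-\frac{|\omega|}{\sqrt{R^{-2}+\omega^2}}\Big)d\omega=\frac{2|t|}R,$$
so comparison with Brownian motion bounds the oscillation. The last claim follows from (R4). When $\theta>1/R$, use in addition $V_\theta\le V_{1/R}$ and the Sudakov–Fernique inequality.

(ii) The lower bound is (R3) applied at the integer points. For the upper bound, take independent standard normals $\eta,\eta_i,\eta_i'$ and a large constant $D$. Compare the processes
$$\widetilde G(t)+D\eta\qquad\text{and}\qquad\widetilde G(\lfloor t\rfloor)+D\big(\eta_{\lfloor t\rfloor}\cos t+\eta'_{\lfloor t\rfloor}\sin t\big).$$
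Their variances agree. The second has smaller covariances: use Proposition 2.1(v) within a unit cell, and Proposition 2.1(iii) across cells. Slepian's inequality and a union bound give
$$\mathbb P\Big(\sup_{[0,R]}\widetilde G>y\Big)\le8\,\mathbb P\Big(\max_{0\le i\le R}\big(\widetilde G(i)+2D\eta_i\big)>y\Big).$$
Now (R3) applies to the last field.

(iii) By (ii), only the lower bound for $z>\sqrt T/2$ remains. We split the field into layers, each of which falls in the range of (R3). Put $J=\lceil16z^2/T\rceil$ and $k=\widetilde C_\theta(0)/J$. Then $k\to\infty$, and $c\sqrt k\le z/J\le\sqrt k/3$ eventually.

Choose $\theta'$ with $\widetilde C_{\theta'}(0)=k$. Let $D$ be a large constant and $M=\lfloor e^k/D^2\rfloor$. To each $\mathbf i\in\{0,\dots,M-1\}^J$ attach the point
$$t(\mathbf i)=D\sum_{j=1}^Ji_je^{(j-1)k}\le\frac{2e^{Jk}}D\le\tau.$$
Define a hierarchical field
$$\Upsilon(\mathbf i)=\sum_{j=1}^J\phi^{(j;\,i_{j+1},\dots,i_J)}(i_j),$$
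where the $\phi^{(\cdot)}$ are independent copies of $\phi=(\widetilde G_{\theta'}(i))_{0\le i<M}$. It has the same variance as $\widetilde G_\theta$.

Let $j$ be the largest index with $i_j\ne i_j'$. Then $|t(\mathbf i)-t(\mathbf i')|\ge\frac D2e^{(j-1)k}|i_j-i_j'|$. By Proposition 2.1(iii),
$$\widetilde C_\theta\big(t(\mathbf i)-t(\mathbf i')\big)\le(J-j+1)k-\log|i_j-i_j'|-\log D+C,$$
$$\operatorname{Cov}\big(\Upsilon(\mathbf i),\Upsilon(\mathbf i')\big)\ge(J-j+1)k-\log|i_j-i_j'|-C,$$
with $C$ independent of $D$. For large $D$, Slepian's inequality applies. Choosing $i_J,\dots,i_1$ greedily, we obtain
$$\mathbb P\Big(\sup_{[0,\tau]}\widetilde G_\theta>y\Big)\ge\mathbb P(\max\Upsilon>y)\ge\mathbb P(\max\phi>y/J)^J.$$
For $y=\psi(\tau)+z$ we have $y/J\le\psi(M)+z'$, where $z'=z/J+C\log k\sim z/J$. Eventually $1\le z'\le\sqrt{\log M}$. So (R3) bounds the right side below by $e^{-\sqrt2z(1+o(1))}$. $\square$

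**Proof of Theorem 3.1.** For absolutely continuous $f$ with $f,f'\in L^1$,
$$\Big|n^{-1}\sum_jf(j/n)-\int f\Big|\le n^{-1}\int|f'|.$$
Apply this to $f(y)=g_N(t-y)g_N(t'-y)$. By Lemma A.1, the error is at most $2n^{-1}\|g_N\|\|g_N'\|=o(\sigma^2)$, and $\int f=C_\theta(t-t')+o(\sigma^2)$. Both estimates are uniform in $t,t'$. With (A.3), this gives the covariance formula.

Also $n^{-1}\sup g_N^2\le2n^{-1}\|g_N\|\|g_N'\|=o(\sigma^2)$. So the weights in (A.3) are uniformly negligible. Lindeberg's theorem and the Cramér–Wold device give joint normality whenever the covariances converge. Their limits in (a), (b) and (c) follow from parts (ii), (iv) and (iii) of Proposition 2.1 respectively. $\square$

**Proof of Corollary 3.2.** Estimate (A.4) depends only on the kernel. At $\omega=0$, together with Taylor's formula, it gives
$$\mathbb E\hat m(x)-m(x)=\tfrac12h^2m''(x)\int t^2K(t)\,dt+o(h^2)+O(n^{-\beta}),\tag{A.9}$$
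uniformly on $[h,1-h]$. Proposition 2.1(i) gives $s_N\ge cn^{-1/2-d_-}$, so $n^{-\beta}=O(s_N/n)$. The formula for the mean squared error now follows from Theorem 3.1.

If $d<1/2$, then $s_N^2\asymp n^{2d-1}(1+n\lambda)^{-2d}$, which decreases in $n$ at a polynomial rate. Balancing it against $h^4$ gives (a).

If $d\ge1/2$, then $s_N\to0$ forces $\theta\to\infty$. In that case $s_N^2\asymp(Nh\lambda^{2d})^{-1}$. Conversely, $Nh\lambda^{2d}\to\infty$ implies $\theta\to\infty$. This gives (b). $\square$

**Proof of Theorems 4.1(a) and 4.2.** By Lemma A.2 and Assumption 4, the coupling error is $o_P((\log L)^{-1/2})=o_P(1/a_N)$. We may therefore work with $Z$ on $[0,L]$.

Pass to a subsequence along which $\theta$ and $\gamma_N$ converge in $[0,\infty]$. If $d=1/2$ and $\theta\to0$, then $\gamma_N^2\sim2\pi(1+S/T)$. Hence one of the cases (a)–(e) of Theorem 4.2 holds.

In each case we find $u\sim a_N$ that satisfies (A.6) and has the stated expansion. This suffices. Indeed, Lemma A.3 then gives the limit law with $u$ in place of $u_N$. Convergence of quantiles gives $u(u_N-u)\to0$, and so $u_N^2=u^2+o(1)$.

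*Step 1: the local scale in cases (a)–(d).* We choose $q$ so that $v_N(t)=u^2\sigma^{-2}V_\theta(qt)$ converges to a nonzero limit $v$, for every $u\sim a_N$.

In case (a), take $q=1/(a_N\sqrt{\Lambda_\theta})$. Let $\Pi_\theta$ be the probability measure with density proportional to $\omega^2|\widehat K|^2(\theta^2+\omega^2)^{-d}$. Then
$$\frac{2(1-r(s))}{\Lambda_\theta s^2}=\int\frac{2(1-\cos\omega s)}{\omega^2s^2}\,\Pi_\theta(d\omega).\tag{A.10}$$
By (A.2), the family $(\Pi_\theta)_{\theta>0}$ is tight. There are three subcases.

- If $\tau$ is bounded, then $\Lambda_\theta\asymp1$ and $q\to0$.
- If $\theta\to0$ and $\frac12\le d<\frac32$, then $\Lambda_\theta\asymp\sigma^{-2}$ and $q\asymp1/\gamma_N\to0$.
- If $\theta\to0$ and $d>\frac32$, then $\Lambda_\theta\asymp\theta^2$ and $q\theta\to0$. Moreover, $\omega/\theta$ is tight under $\Pi_\theta$.

In all three, (A.10) gives $v(t)=t^2$.

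In case (b), take $q=1$. Monotone convergence gives $v=\gamma^2V_0$.

In case (c), take $q=\gamma_N^{-1/\nu}$. Then $q\to\infty$ and $q\theta\asymp a_N^{-1/\nu}\to0$. After the substitution $\omega\mapsto\omega/q$, dominated convergence gives $q^{-2\nu}V_\theta(qt)\to V_*(t)$. So $v=V_*$.

In case (d), split the integral for $V_\theta(s)$ at $|\omega|=1/(1\vee s)$. Below that point,
$$(1-\cos\omega s)|\widehat K(\omega)|^2=\tfrac12\omega^2s^2\big(1+O(\omega^2(1\vee s)^2)\big).$$
The remaining range contributes $O(s^2)$. Hence
$$V_\theta(s)=\frac{s^2}\pi\Big(\log\frac1{\theta(1\vee s)}+O(1)\Big)\qquad(0<s\le\tau).$$
Put $l=\log\min(a_N,1/\theta)$ and $q=1/(\theta a_N\sqrt l)$. At $s=qt$ the logarithm is asymptotic to $l$, and $\sigma^2\sim1/(\pi\theta^2)$. Thus $v(t)=t^2$.

*Step 2: conditions (L1) and (L2).* Suppose first that $d\ne1/2$ or $\liminf\theta>0$. Since $v_N(1)\asymp1$, Proposition 2.1(v) gives $q\le\tau$ eventually. It also gives (L1), and
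$$v_N(t)\ge c\min(t^\kappa,u^2)\quad(t\ge1),\qquad(\tau/q)^\kappa\le Cu^2.$$
Hence $\log(b/q)=O(\sqrt S+\log u)=o(u^2)$, and (A.7) holds.

Now let $d=1/2$ and $\theta\to0$. Condition (L1) holds with $\kappa=2$. In case (a) we have $T=o(u^2)$. By Proposition 2.1(v), the sum in (A.7) is at most
$$\sum_{j\ge R}e^{-cj^2}+C\gamma_Ne^{-c\gamma_N^2}+(b/q)e^{-cu^2}.$$
The three terms correspond to $jq\le1$, $1<jq\le\tau$ and $jq>\tau$. Since $\log(b/q)=T+O(\sqrt S+\log u)=o(u^2)$, (A.7) holds.

In case (b) with $d=1/2$, we verify (L2) directly. Here $S=O(T)$, so $\log b\sim T$. Put $\bar\gamma=u/\widetilde C(0)^{1/2}$, which tends to $\gamma/\sqrt\pi>\sqrt2$. Then
$$W_N(t)-\tfrac12v_N(t)=\bar\gamma\Big[\widetilde G(t)-r(t)\widetilde G(0)-\bar\gamma\big(\widetilde C(0)-\widetilde C(t)\big)\Big].$$
Consider $t\in[e^j,e^{j+1}]$ with $j\le\log b$. By Proposition 2.1(iii),
$$\widetilde C(0)-\widetilde C(t)=\min(j,T)+O(1)=j(1+o(1))+O(1),$$
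uniformly in $j$. On this interval the process $\widetilde G(t)-r(t)\widetilde G(0)$ has variance at most $2j+C$. Its increments have variance no larger than those of $\widetilde G$. By Lemma A.5(i), its expected supremum is therefore at most $\sqrt2j+C$.

For large $j$ and $N$, Borell's inequality shows that the bracket exceeds $-cj$ somewhere on the interval with probability at most $e^{-cj}$. Summing over $j$ proves (L2).

*Step 3: conclusion in cases (a)–(d).* Lemma A.4 with $u=a_N$ shows that $0<\mathcal H(v)<\infty$. Now define $u$ by
$$u^2=2\log(L\mu_N),\qquad\mu_N=\frac{\mathcal H(v)}{\sqrt{2\pi}\,q\,a_N}.$$
These are the values of $\mu_N$ in Theorem 4.2. By Steps 1 and 2, $\log q=O(\log a_N)$ if $d\le1/2$, and $\log(\tau/q)=O(\log a_N)$ if $d>1/2$. Hence $u\sim a_N$, and Lemma A.4 gives (A.6).

*Step 4: case (e).* Here $S\to\infty$ and $S=o(T)$. We use concavity to turn the logarithmic estimate of Lemma A.5(iii) into the exact ratio (A.6). Put
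$$f(z)=-\log\mathbb P\Big(\sup_{[0,b]}\widetilde G>\psi(\tau)+z\Big),\qquad\chi(z)=\Phi^{-1}\big(1-e^{-f(z)}\big).$$
The block $[0,b]$ consists of $A^2=e^{o(S)}$ intervals of length $\tau$. Lemma A.5(iii) and a union bound give $f(yS)/S\to\sqrt2y$ for every $y>0$. Therefore
$$S^{-1/2}\chi(yS)\to(2\sqrt2y)^{1/2}.$$
By (R2), the functions on the left are concave in $y$. Their limit is continuously differentiable, so their one-sided derivatives converge locally uniformly. By Mills' ratio, $f'=(1+o(1))\chi\chi'$ for these one-sided derivatives. It follows that
$$f'(z)\to\sqrt2\quad\text{uniformly for $z/S$ in compact subsets of }(0,\infty).\tag{A.11}$$

Choose $z_N$ with $f(z_N)=\log(L/b)$. Since $\log(L/b)\sim S$, we have $z_N\sim S/\sqrt2$. Put $u=(\psi(\tau)+z_N)/\widetilde C(0)^{1/2}$. Increasing $u$ by $x/u$ increases $z_N$ by $x/\sqrt2+o(1)$. So (A.11) gives (A.6). Finally, $\widetilde C(0)=T+O(1)$ gives
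$$u^2=2T-3\log T+2\sqrt2z_N+o(S)=2\log L-3\log\log L+o(S).\qquad\square$$

**Proof of Theorem 4.1(b)–(d).** In each part, the error in Lemma A.2 is negligible after the stated normalization. For (c) and (d) this uses $\sigma^2=O(\log L+\log_+(1/(N\lambda)))$. Note also that $\theta L\sim N\lambda$.

(b) By Proposition 2.1(iv), the covariance of $Z(L\,\cdot)$ converges to that of $U(\lambda_*\cdot)$. Proposition 2.1(v) gives $1-r(Lx)\le C|x|^\kappa$, and hence tightness in $C[0,1]$. The continuous mapping theorem applies.

(c) We may assume that $L$ is an integer, because the supremum of $\widetilde G$ over a unit interval is $O_P(\sqrt T)$, whereas $\psi(L)\sim\sqrt2T$.

Fix $j\in\mathbb N$, and let $\bar G_j$ be the linear interpolation of $\widetilde G$ on the grid $j^{-1}\mathbb Z$. The $M=jL+1$ grid values in $[0,L]$ satisfy all the conditions of (R3). This follows from (A.1) and the fact that $\mathcal K_0(y)+\log y$ has a finite limit at $0$. The macroscopic limit of the covariance is $\mathcal K_0(\lambda_*x)$. It does not matter that $M$ may skip integers, since any subsequence can be interlaced with the fields having $\theta=j\lambda_*/M$. Hence
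$$\sup_{[0,L]}\bar G_j-\psi(L)\xrightarrow{d}\mathcal G/\sqrt2+\xi_j,\tag{A.12}$$
with $\xi_j$ independent of $\mathcal G$.

We next remove the grid. Let $O$ be an independent centred Gaussian process with covariance $e^{-|t-s|}$. Uniformly in $\theta$, the function $\widetilde C_\theta$ is Lipschitz and $V_\theta(t)\le Ct^2$. With $\epsilon_j=Cj^{-1/4}$, it follows that
$$\mathbb E(\widetilde G(t)-\widetilde G(s))^2-\mathbb E(\bar G_j(t)-\bar G_j(s))^2\le C\min(j^{-1},|t-s|^2)\le\epsilon_j^2\,\mathbb E(O(t)-O(s))^2.$$
Take all suprema over $[0,L]$. The Sudakov–Fernique inequality gives $\mathbb E\sup\widetilde G\le\mathbb E\sup(\bar G_j+\epsilon_jO)$. The map $\epsilon\mapsto\mathbb E\sup(\bar G_j+\epsilon O)$ is convex. So, for $\epsilon_j\le1$,
$$\mathbb E\sup\widetilde G-\mathbb E\sup\bar G_j\le\epsilon_j\big(\mathbb E\sup(\bar G_j+O)-\mathbb E\sup\bar G_j\big)\le C\epsilon_j.$$
The last step uses (R4), whose conditions hold for $\bar G_j$ and $\bar G_j+O$ uniformly in $j$.

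Since $\sup\widetilde G\ge\sup\bar G_j$, the two suprema are within $C\epsilon_j$ in $L^1$. Thus the limit laws in (A.12) form a Cauchy sequence in the Lévy metric, and $\sup\widetilde G-\psi(L)$ converges to their limit. The characteristic function of $\mathcal G$ has no zeros, so $\xi_j$ converges in law to some $\xi$. The order of the right tail follows from Lemma A.5(ii).

(d) Apply Lemma A.5(i) with $R=L$, and apply (R4) to $\widetilde G_{1/L}$. This gives
$$\sup_{[0,L]}\widetilde G_\theta=\psi(L)+G^*(0)+O_P(1).$$
Here $G^*(0)$ is normal with variance $\log(1/(N\lambda))+O(1)\to\infty$, which proves (d).

For the final assertion, suppose that $d\ge1/2$ and $N\lambda\not\to\infty$. Some subsequence then falls under (b), (c) or (d). The limit is nondegenerate, and its right tail is either sub-Gaussian or of order $ze^{-\sqrt2z}$. It is therefore not of Gumbel type. By the convergence of types theorem, no affine normalization of $M_N^+$ has a Gumbel limit. $\square$

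**Proof of Theorem 4.3.** Here $\tau$ is bounded, $\Lambda_\theta\asymp1$ and $|r(t)|\le C|t|^{-c}$. Put $D=H/h$ and
$$Q^*(t)=Z(t+D)-2Z(t)+Z(t-D).$$
By (A.9), the bias of $\hat m$ and the mean of $Q$ are both $O(H^2+s_N/n)=o(\delta s_N)$. Lemma A.2 then gives
$$Q(x)/s_N=Q^*(x/h)+o_P(\delta),$$
uniformly on $[1/5,4/5]$.

For $|t|\le1$, the covariance of $Q^*$ at lag $t$ is $6r(t)+O(D^{-c})$. Both $D^{-c}$ and $h^c$ are smaller than any power of $\delta$. By (A.10), we therefore have
$$\mathbb EQ^*(0)^2=6+o(\delta),\qquad\mathbb E\big(Q^*(\delta)-Q^*(0)\big)^2\sim6\Lambda_\theta\delta^2.$$
Consider the averages of $Q^*(t)^2$ and $(Q^*(t+\delta)-Q^*(t))^2$ over an interval of length $1/(2h)$. By the Gaussian fourth-moment formula, their variances are at most $Ch\int_0^{1/h}r^2\le Ch^c$. The triangle inequality in $L^2[1/4,3/4]$ now gives
$$\hat s/s_N=1+o_P(\delta),\qquad\hat\Lambda/\Lambda_\theta=1+o_P(1).$$

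By Theorem 4.2(a), and since $\delta\asymp u_N^{-2}$, the half-width of the band equals
$$s_N\Big(u_N+\frac{x_\alpha+o_P(1)}{u_N}\Big),\qquad\text{where }2e^{-x_\alpha}=|\log(1-\alpha)|.$$
By Theorem 4.1(a), the coverage probability tends to $\exp(-2e^{-x_\alpha})=1-\alpha$. $\square$

## References

[1] J. Acosta. Tightness of the recentered maximum of log-correlated Gaussian fields. *Electron. J. Probab.* 19 (2014). arXiv:1311.2000.

[2] J. M. P. Albin. On extremal theory for stationary processes. *Ann. Probab.* 18 (1990), 92–128.

[3] P. J. Bickel and M. Rosenblatt. On some global measures of the deviations of density function estimates. *Ann. Statist.* 1 (1973), 1071–1095.

[4] S. Csörgő and J. Mielniczuk. Nonparametric regression under long-range dependent normal errors. *Ann. Statist.* 23 (1995), 1000–1014.

[5] K. De Brabanter and F. Sabzikar. Asymptotic theory for regression models with fractional local to unity root errors. arXiv:2002.09753 (2020).

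[6] K. Dębicki. Ruin probability for Gaussian integrated processes. *Stochastic Process. Appl.* 98 (2002), 151–174.

[7] R. S. Deo. Nonparametric regression with long-memory errors. *Statist. Probab. Lett.* 33 (1997), 89–94.

[8] J. Ding, R. Roy and O. Zeitouni. Convergence of the centered maximum of log-correlated Gaussian fields. *Ann. Probab.* 45 (2017), 3886–3928. Numbering as in arXiv:1503.04588.

[9] A. Ehrhard. Symétrisation dans l'espace de Gauss. *Math. Scand.* 53 (1983), 281–301.

[10] P. Hall and J. D. Hart. Nonparametric regression with long-range dependence. *Stochastic Process. Appl.* 36 (1990), 339–351.

[11] N. Kistler and M. A. Schmidt. From Derrida's random energy model to branching random walks: from 1 to 3. *Electron. Commun. Probab.* 20 (2015).

[12] J. Komlós, P. Major and G. Tusnády. An approximation of partial sums of independent RV's, and the sample DF. II. *Z. Wahrsch. Verw. Gebiete* 34 (1976), 33–58; and P. Major. The approximation of partial sums of independent RV's. *Ibid.* 35 (1976), 213–220.

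[13] T. Madaule. Maximum of a log-correlated Gaussian field. *Ann. Inst. Henri Poincaré Probab. Stat.* 51 (2015), 1369–1431.

[14] J. Pickands III. Upcrossing probabilities for stationary Gaussian processes. *Trans. Amer. Math. Soc.* 145 (1969), 51–73.

[15] L. D. Pitt. Positively correlated normal variables are associated. *Ann. Probab.* 10 (1982), 496–499.

[16] M. B. Priestley and M. T. Chao. Non-parametric function fitting. *J. Roy. Statist. Soc. Ser. B* 34 (1972), 385–392.

[17] P. M. Robinson. Large-sample inference for nonparametric regression with dependent errors. *Ann. Statist.* 25 (1997), 2054–2083.

[18] F. Sabzikar and D. Surgailis. Invariance principles for tempered fractionally integrated processes. *Stochastic Process. Appl.* 128 (2018), 3419–3438.

[19] F. Sabzikar and D. Surgailis. Tempered fractional Brownian and stable motions of second kind. *Statist. Probab. Lett.* 132 (2018), 17–27.

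[20] W. B. Wu and Z. Zhao. Inference of trends in time series. *J. Roy. Statist. Soc. Ser. B* 69 (2007), 391–410.

[21] Q. Yu. Limit theorems for tempered linear processes with innovations in the domain of attraction of a stable law. arXiv:2608.01674 (2026).
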